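# The price of a group family in multi-group transductive learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of multi-group transductive learning is the factor by which a learner serving all groups must fall behind the best learner for a single group. For the worst family of groups it is known to be of order $\sqrt n$, where $n$ is the sample size. We determine it for each individual family up to a logarithmic factor, assuming only that many points can share the same group memberships. The answer is given by the spectral radii of the family's Delaunay graphs. We also prove a trichotomy: the price is bounded, logarithmic, or at least of order $n^{1/3}$, according to which of two patterns the family contains. For intervals, half-planes, disks, and hierarchies of unbounded width, it is $\Theta(n^{1/3})$.

## 1 Introduction

A *multi-group* learner must predict well on every member of a family $\mathcal S$ of possibly overlapping groups (Blum and Lykouris, 2020; Rothblum and Yona, 2021; Tosh and Hsu, 2022). In statistical learning the family has little effect on the guarantees: it enters through $\log|\mathcal S|$, through its VC dimension, or not at all. Bergam, Deng, and Hsu (2026b) found that leave-one-out transductive learning behaves differently. Serving all groups at once can multiply the error rate on some group by a *price* whose worst-case value is
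$$\Theta\big(\min\{|\mathcal S|,\sqrt n\}\big). \tag{1}$$
In their hard family, every two groups share a point that lies in no third group. They also note that disjoint groups cost nothing. In applications the family is chosen in advance, and it typically consists of age brackets, regions, or the nodes of a taxonomy. The bound (1) does not say where such families fall between the two extremes.

In this paper, we ask *which families of groups are expensive*. We give a formula that determines the price of a family to within a logarithmic factor, and to within a constant factor when the formula follows a power law (Theorem 1). We then show that exactly two patterns, stars and trees, can make the price unbounded (Theorem 2). Trees make it logarithmic, and stars make it at least $n^{1/3}$. For instance, a partition into infinitely many parts has price one, but adding the whole population as one more group raises the price to $\Theta(n^{1/3})$.

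Table 1 lists more examples. Each row includes a family of VC dimension two, so VC dimension does not predict the price.

| Family of groups | Price |
|---|---|
| Thresholds on a fixed number of attributes; intervals of a fixed length | $\Theta(1)$ |
| Points are time spans; a group is the set of spans containing a given time | $\Theta(\log n)$ |
| Hierarchies of unbounded width; intervals; half-planes; disks | $\Theta(n^{1/3})$ |
| Rows and columns of an infinite grid; axis-parallel rectangles | $\Theta(n^{1/2})$ |

*Table 1: The price of some families, in the worst case over concept classes and samples (Section 6).*

## 2 Background on multi-group transductive learning

We recall the framework of Haussler, Littlestone, and Warmuth (1994), as extended to groups by Bergam et al. (2026b). Appendix A covers other related work and the origins of our techniques.

**Learners as orientations.** Fix a class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ and a sample $U=(x_1,\dots,x_n)$. The learner sees $U$ and the labels that an unknown concept gives to all but one random point. It must predict the missing label.

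The *one-inclusion graph* $G$ has the behaviors of $\mathcal C$ on $U$ as its vertices. Two behaviors are joined by an edge *in direction $i$* if they differ at $x_i$ only. An *orientation* $\phi$ assigns each edge to one of its endpoints, and the *out-degree* of a vertex is the number of edges assigned to it. Learners correspond to randomized orientations: an edge is assigned to the behavior under which the prediction is wrong.

For a group $S\subseteq\mathcal X$, let $G^S$ be the spanning subgraph with the edges in directions $i$ such that $x_i\in S$. If the true behavior is $v$, the error rate on $S$ is $\frac1n\mathbb E[\operatorname{outdeg}_{G^S,\phi}(v)]$.

**Price of an instance.** Let $\operatorname{opt}_S(G)$ be the smallest maximum out-degree of a deterministic orientation of $G^S$. The price for $G$ is
$$\min_\phi\ \max_S\ \frac{\max_v\mathbb E[\operatorname{outdeg}_{G^S,\phi}(v)]}{\operatorname{opt}_S(G)}. \tag{2}$$
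Here $\phi$ is randomized, and $S$ ranges over the groups in $\mathcal S$ for which $G^S$ has an edge.

**Price of a family.** For a non-empty family $\mathcal S\subseteq2^{\mathcal X}$, finite or infinite, let $P(n)$ be the supremum of (2) over all concept classes and all samples of at most $n$ points. By convention we replace $P(n)$ by $1$ if it is smaller. Our question is: *how does $P(n)$ depend on $\mathcal S$?*

Call $\mathcal S$ *rich* if every non-empty cell in the Venn diagram of finitely many groups is infinite. This says that group memberships do not identify individuals. Any family becomes rich once points are given an extra feature that the groups ignore, that is, once $\mathcal X$ and each $S$ are replaced by $\mathcal X\times\mathbb N$ and $S\times\mathbb N$. The examples in Table 1 are meant in this way. Only our lower bounds use richness.

## 3 Group families and their Delaunay graphs

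The *Delaunay graph* $D_{\mathcal T}$ of a finite subfamily $\mathcal T\subseteq\mathcal S$ has vertex set $\mathcal T$. Two groups are adjacent if some point lies in both of them and in no other member of $\mathcal T$. Removing groups from $\mathcal T$ never destroys an edge between the remaining groups.

Write $\lambda(D)$ for the largest adjacency eigenvalue of a graph $D$, and define
$$\Lambda(k)=\max_{|\mathcal T|\le k}\lambda(D_{\mathcal T}),\qquad \kappa(n)=\max\Big\{1,\ \max_{k\ge1}\min\{\Lambda(k),\,n/k\}\Big\}.$$
Since $\Lambda(k)\le\min\{k,|\mathcal S|\}$, we have $\kappa(n)\le\min\{|\mathcal S|,\sqrt n\}$.

**Theorem 1.** *Let $\mathcal S$ be rich, let $n\ge1$, and put $\kappa=\kappa(n)$. Then*
$$\frac\kappa8\ \le\ P(n)\ \le\ 17\kappa\left(1+\ln\frac{\min\{|\mathcal S|,\,n/\kappa\}}{\kappa}\right). \tag{3}$$
*If $\Lambda(k)=\Theta(k^\gamma)$ for some $\gamma\in[1/2,1]$, then $P(n)=\Theta(n^{\gamma/(1+\gamma)})$.*

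The right side of (3) is always $O(\min\{|\mathcal S|,\sqrt n\})$, and complete Delaunay graphs make the left side match it. So Theorem 1 contains (1).

To decide when the price is bounded, we need two patterns.

- For $s\ge2$, an *$s$-star* consists of groups $S_0,S_1,\dots,S_s$ and points $x_1,\dots,x_s\in S_0$ such that, for $i,j\ge1$, we have $x_i\in S_j$ exactly when $i=j$.
- For $h\ge0$, an *$h$-tree* consists of groups $S_\alpha$ for $\alpha\in\{0,1\}^h$ and points $x_\beta$ for binary strings $\beta$ of length at most $h$, such that $x_\beta\in S_\alpha$ exactly when $\beta$ is a prefix of $\alpha$.

A family has an $s$-star if and only if one of its Delaunay graphs has a vertex of degree at least $s$.

**Theorem 2.** *Every rich family falls into exactly one of the following cases.*

1. *For some $s$ and $h$, it has no $s$-star and no $h$-tree. Then $P(n)=O(1)$.*
2. *For some $s$ it has no $s$-star, but it has an $h$-tree for every $h$. Then $P(n)=\Theta(\log n)$.*
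3. *It has an $s$-star for every $s$. Then $P(n)=\Omega(n^{1/3})$ and $P(n)=O(n^{1/2})$.*

*Moreover, for every $\eta\in[1/3,1/2]$ there is a rich family with $P(n)=\Theta(n^\eta)$.*

In the second case $\kappa(n)$ is bounded. Hence the logarithm in (3) cannot be removed, and each side of (3) is attained up to a constant by some family.

## 4 Lower bounds on the price of a family

**Theorem 3.** *Let $\mathcal S$ be rich.*

*(a) For all $n$, we have $P(n)\ge\kappa(n)/8$.*

*(b) If $\mathcal S$ has an $h$-tree with $h\ge1$, then $P(n)\ge h/2$ for all $n\ge h4^{h-1}$.*

Bergam et al. (2026b) obtain their hard instance by lifting a complete graph to the hypercube, and all of their groups have $\operatorname{opt}_S(G)=1$. We apply the same lift to other multigraphs. The main new ingredient in (a) is to make the groups unequally hard, with difficulties given by a leading eigenvector of a Delaunay graph.

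**Lemma 1.** *Let $B$ be a loopless multigraph whose edges are at most $n$ distinct points of $\mathcal X$. Suppose that each vertex $u$ is given a group $S(u)$ and a number $b(u)\ge1$ such that*

- *$S(u)$ contains every edge at $u$, and*
- *the edges of $B$ lying in $S(u)$ have an orientation with all out-degrees at most $b(u)$.*

*Then $P(n)\ge|E(B)|/\sum_ub(u)$.*

*Proof.* Some connected component has at least the same ratio, so assume that $B$ is connected and has an edge. Take $E(B)$ as the sample. Let $\partial:\mathbb F_2^{E(B)}\to\mathbb F_2^{V(B)}$ be the linear map sending an edge with endpoints $u',u''$ to $e_{u'}+e_{u''}$. Fix a vertex $r$ and put $V_u=\partial^{-1}(e_r+e_u)$. By connectivity, the sets $V_u$ are distinct cosets of $\ker\partial$. Let $q$ be their common size. The concept class is $\bigcup_uV_u$, extended by zero outside the sample.

Take $v\in V_u$ and flip its coordinate at an edge with endpoints $u',u''$. The result is in the class exactly when $e_u+e_{u'}+e_{u''}$ is a basis vector, that is, when $u\in\{u',u''\}$. If $u=u'$, the result lies in $V_{u''}$. So the edges of $G$ in this direction form a perfect matching between $V_{u'}$ and $V_{u''}$.

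It follows that $G$ has $q|E(B)|$ edges. It also follows that orientations lift from $B$ to $G$ with the same out-degrees, so $\operatorname{opt}_{S(u)}(G)\le b(u)$.

Let $\phi$ attain the price $p$ for $G$. Every edge at a vertex $v\in V_u$ belongs to $G^{S(u)}$, so the expected out-degree of $v$ in $G$ is at most $p\,b(u)$. Summing over $v$ gives $q|E(B)|\le pq\sum_ub(u)$. ∎

*Proof of Theorem 3.* (a) Let $|\mathcal T|\le k$, let $\lambda=\lambda(D_{\mathcal T})$, and let $z$ be a non-negative unit eigenvector for $\lambda$. Put $m_S=\lfloor\sqrt k\,z_S\rfloor+1$. Then
$$\sum_{S\in\mathcal T}m_S^2\le4k,\qquad\sum_{\{S,R\}\in E(D_{\mathcal T})}m_Sm_R\ge\frac{k\lambda}2 .$$
Give $B$ exactly $m_S$ vertices $u$ with $S(u)=S$, and say that they have *type* $S$. For each Delaunay edge $\{S,R\}$, join every vertex of type $S$ to every vertex of type $R$. As edges, use distinct points that lie in $S$ and $R$ and in no other member of $\mathcal T$. Richness supplies enough of them. If there are more than $n$ edges, keep any $n$.

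The edges lying in $S$ are exactly those with an endpoint of type $S$. Assigning each to its other endpoint gives out-degrees at most $m_S$. Lemma 1 with $b(u)=m_{S(u)}$ yields
$$P(n)\ge\frac{\min\{n,\,k\lambda/2\}}{4k}\ge\frac18\min\{\lambda,\,n/k\}.$$

(b) Let $B$ have vertex set $\{0,1\}^h$, with $S(\alpha)=S_\alpha$. If two distinct vertices have longest common prefix $\beta$, join them by $2^{|\beta|}$ parallel edges of *type* $\beta$. As edges, use distinct points in the same Venn cell as $x_\beta$.

For each proper prefix $\beta$ of $\alpha$, the vertex $\alpha$ meets $2^{h-|\beta|-1}\cdot2^{|\beta|}=2^{h-1}$ edges of type $\beta$. Hence $|E(B)|=h4^{h-1}$.

The group $S_\alpha$ contains exactly the edges whose type $\beta$ is a prefix of $\alpha$. Assign such an edge to the endpoint whose longest common prefix with $\alpha$ is $\beta$. Each vertex then receives edges of only one type, so we may take $b(\alpha)=2^{h-1}$. Lemma 1 gives $P(n)\ge h4^{h-1}/(2^h2^{h-1})=h/2$. ∎

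## 5 Methods for finding orientations by delegation

We give two methods. Both hand the test point to a random group containing it and use that group's optimal learner. They differ in how the probabilities are chosen.

Fix a concept class and a sample of at most $n$ points. Keep one group for each trace on the sample, and discard the groups for which $G^S$ has no edge. This leaves a finite subfamily $\mathcal S'$ and does not change (2). We write $i\in S$ for $x_i\in S$. Put $b_S=\operatorname{opt}_S(G)\ge1$, and let $\phi_S$ be an orientation attaining it.

A *delegation* $a$ consists of numbers $a_{i,R}\ge0$, for $R\in\mathcal S'$ and $i\in R$, such that $a_{i,\emptyset}:=1-\sum_{R\ni i}a_{i,R}\ge0$. It defines a randomized orientation. With probability $a_{i,R}$, the edges in direction $i$ are oriented as in $\phi_R$. With probability $a_{i,\emptyset}$, they are oriented arbitrarily. The *load* of a group $S$ is
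$$L_S(a)=\sum_{i\in S}a_{i,\emptyset}+\sum_{R\in\mathcal S'}\ \max_{\substack{O\subseteq S\cap R\\|O|\le b_R}}\ \sum_{i\in O}a_{i,R}.$$

**Lemma 2.** *Suppose that for all positive weights $(\mu_S)_{S\in\mathcal S'}$ there is a delegation with $\sum_S\mu_SL_S(a)\le C\sum_S\mu_Sb_S$. Then the price for $G$ is at most $C$.*

*Proof.* A vertex $v$ has at most one edge in each direction, and $\phi_R$ assigns to $v$ at most $b_R$ edges with directions in $R$. So the expected out-degree of $v$ in $G^S$ is at most $L_S(a)$.

Each $L_S$ is convex and continuous on the polytope of delegations. By the minimax theorem,
$$\min_a\max_S\frac{L_S(a)}{b_S}=\max_\nu\min_a\sum_S\nu_S\frac{L_S(a)}{b_S},$$
where $\nu$ ranges over probability vectors. The inner minimum is at most $C$ for positive $\nu$ by hypothesis, and for all $\nu$ by continuity. ∎

### 5.1 Continuous-time method

Given weights $\mu$ and a parameter $K\ge1$, give each group the *rate* $w_S=\mu_S/b_S$. Each point $i$ holds an undelegated mass $u_i(t)$, starting from $u_i(0)=1$. A group $S$ is *active* as long as $\sum_{i\in S}u_i(t)>K$. Active groups absorb mass from their points:
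$$u_i'(t)=-u_i(t)\sum_{R\ni i,\ R\text{ active}}w_R .$$
The masses never increase, so $S$ is active on an interval $[0,\tau_S)$. On this interval its total mass is at most $ne^{-tw_S}$, so $\tau_S<\infty$. The process is thus defined piece by piece between finitely many deactivations. The resulting delegation is
$$a_{i,R}=w_R\int_0^{\tau_R}u_i(t)\,dt. \tag{4}$$

**Theorem 4.** *Let $\mathcal S$ be any non-empty family.*

*(a) The upper bound in (3) holds.*

*(b) Suppose that $\Lambda(m+1)\le c\,m^\gamma$ for all integers $m\ge0$, where $c\ge1$ and $\gamma\in[1/2,1]$. Then*
$$P(n)\le82\min\big\{c|\mathcal S|^\gamma,\ (c\,n^\gamma)^{1/(1+\gamma)}\big\}.$$

The proof is in Appendix B and has two ingredients. First, an active group absorbs mass quickly, so in effect only $n/K$ groups take part. Second, the load that groups put on one another at time $t$ is bounded by a quadratic form on the Delaunay graph of a random subfamily.

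### 5.2 Two-stage method

The second method avoids the logarithm when there are no large stars or trees. It first draws a random group $H$ containing the test point. It then passes the point to one of a few easy groups chosen in advance for $H$.

**Theorem 5.** *If $\mathcal S$ has no $s$-star and no $h$-tree, then $P(n)\le8s^2(16s^5)^h$ for all $n$.*

The proof is in Appendix C. It measures each point by the total weight of the groups containing it. The load of a group is governed by the number of dyadic scales that these weights occupy, over the points of the group. The main step shows that if the average group sees many scales, then the family has a large star or a large tree.

## 6 Growth rates and the price of specific families

*Proof of Theorem 1.* Theorems 3(a) and 4(a) give (3). Suppose $\Lambda(k)=\Theta(k^\gamma)$. Taking $k=\lfloor n^{1/(1+\gamma)}\rfloor$ shows that $\kappa(n)=\Omega(n^{\gamma/(1+\gamma)})$. Since $\Lambda(1)=0$, the hypothesis of Theorem 4(b) holds for some constant $c$, which gives the matching upper bound. ∎

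*Proof of Theorem 2.* The first case is Theorem 5. In the second, all Delaunay graphs have maximum degree below $s$, so $\kappa(n)\le s$ and (3) gives $P(n)=O(\log n)$. Theorem 3(b) gives $P(n)=\Omega(\log n)$.

In the third case, an $s$-star gives a Delaunay graph containing $K_{1,s}$, so $\Lambda(s+1)\ge\sqrt s$. Taking $s=\lfloor n^{2/3}\rfloor$ shows that $\kappa(n)=\Omega(n^{1/3})$. The bound $O(\sqrt n)$ holds for every family.

The exponents $1/3$ and $1/2$ are realized below, and the others in Appendix D. ∎

We now verify Table 1.

**Bounded price.** Thresholds on $d$ attributes form a union of $d$ chains. The groups $S_1,\dots,S_s$ of a star are pairwise incomparable, and so are the groups of a tree. Hence $s\le d$ and $2^h\le d$.

Next consider closed intervals of length one. Among any three that meet $S_0$, two contain the same endpoint of $S_0$ and so have nested traces on it. This excludes $3$-stars. Among any three with a common point, one is covered by the other two. This excludes $2$-trees.

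**Logarithmic price.** Let the points be intervals of the line, and let $S_t$ consist of those containing $t$. In a Delaunay graph only consecutive times can be adjacent, so there is no $3$-star. To get an $h$-tree, take as points the dyadic subintervals of $[0,1]$ of length at least $2^{-h}$, and as times the midpoints of the shortest ones.

**Price $n^{1/3}$.** A family is a *hierarchy* if any two groups are nested or disjoint. If $S\subset R$ are adjacent in $D_{\mathcal T}$, then $R$ is the only member of $\mathcal T$ properly containing $S$. So $D_{\mathcal T}$ has fewer than $|\mathcal T|$ edges.

The Delaunay graph of a finite family of disks, or more generally of pseudo-disks, is planar (Keszegh, 2020, Theorem 16 of the arXiv version). This also covers intervals and half-planes, whose traces on finitely many points are traces of disks.

A graph with $\ell$ edges has $\lambda\le\sqrt{2\ell}$, so all these families satisfy $\Lambda(m+1)\le\sqrt{6m}$. For them and all their subfamilies, Theorem 4(b) improves (1) to
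$$P(n)=O\big(\min\{\sqrt{|\mathcal S|},\ n^{1/3}\}\big).$$

For the lower bound, a group containing $s$ pairwise disjoint non-empty groups gives an $s$-star. We say that a hierarchy has *unbounded width* if this occurs for every $s$. It also occurs for every $s$ among intervals and among disks. For half-planes, take $s$ points in convex position, cut off each by its own half-plane, and add a half-plane containing them all.

**Price $n^{1/2}$.** The Delaunay graph of $m$ rows and $m$ columns is $K_{m,m}$, so $\Lambda(k)=\Theta(k)$. Thin axis-parallel rectangles realize the same pattern.

## 7 Discussion

The price is governed by how the groups overlap. An infinite chain of groups has bounded price, although any two of its members intersect. A hierarchy with only two levels can have polynomial price, although hierarchies admit simple and nearly optimal learners in the statistical setting (Deng and Hsu, 2024).

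Three questions remain. We do not have a combinatorial formula that is within a universal constant of the price for every family. The dependence on $h$ is exponential in Theorem 5 but only linear in Theorem 3(b). Finally, the lower bounds can fail without richness: the family consisting of $\mathbb N$ and its singletons has stars of every size and price one. A characterization for such families would have to count the points in each cell.

## 8 AI Disclosure

This paper, including its proofs, was produced by an AI system.

## A Additional related work

The closest work is that of Bergam et al. (2026b), which followed their formulation of multi-group orientation as a matching problem (Bergam et al., 2026a). The definition (2) and the lift in Lemma 1 are theirs. Their aggregation method is, in our terms, the delegation with $a_{i,R}$ proportional to $1/b_R$. In the statistical setting, Deng and Hsu (2024) study hierarchies, and Ardeshir et al. (2026) study families of finite VC dimension.

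Delaunay graphs of set systems come from geometric hypergraph coloring (Smorodinsky, 2007; Keszegh, 2020). The related count of shallow cells controls approximation ratios for weighted set cover (Chan et al., 2012). Lemma 3 below is a spectral version of the sampling argument of Clarkson and Shor (1989). The process of Section 5.1 resembles the rounding of Kleinberg and Tardos (2002), in which labels take turns claiming unassigned points.

Our stars resemble those in the star number of Hanneke and Yang (2015), but they occur in the group family and must lie inside one group. In the incidence graph they are induced subdivided stars. Harms and Zamaraev (2023) study bipartite graphs that exclude both subdivided stars and long chains, whereas Theorem 5 allows chains.

## B Analysis of the continuous-time method

Fix $\mu$ and $K$, and let $a$ be the delegation (4). Write $w(\mathcal B)=\sum_{S\in\mathcal B}w_S$, and put
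$$\Phi=\sum_S\mu_Sb_S=\sum_Sw_Sb_S^2,\qquad\sigma_S=\min\{\tau_S,1/w_S\},\qquad N=\sum_Sw_S\sigma_S .$$
A group $S$ absorbs total mass at least $Kw_S\tau_S$, and the initial mass is at most $n$. Therefore
$$N\le\min\{|\mathcal S|,\,n/K\}. \tag{5}$$

For distinct groups $S,R$ that share a sample point and are both active at time $t$, let $u_{SR}(t)=\max_{i\in S\cap R}u_i(t)$. In all other cases let $u_{SR}(t)=0$. Define the symmetric bilinear form
$$Q_t(y,y')=\sum_{S,R}w_Sw_R\,u_{SR}(t)\,y_Sy'_R .$$

To bound $L_S(a)$, split each integral (4) at time $\tau_S$. The mass in $S$ that is delegated after $\tau_S$, or never, is $\sum_{i\in S}u_i(\tau_S)\le K\le Kb_S$. The term $R=S$ contributes at most $b_S$. Before time $\tau_S$, each $R\ne S$ contributes at most $b_Rw_R\int_0^\infty u_{SR}(t)\,dt$. Multiplying by $\mu_S=w_Sb_S$ and summing gives
$$\sum_S\mu_SL_S(a)\le(K+1)\Phi+\int_0^\infty Q_t(b,b)\,dt. \tag{6}$$
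Groups with $\tau_S=0$ do not appear in $Q_t$, and we ignore them from now on.

**Lemma 3.** *Let $g:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $\Lambda(m+1)\le g(m)$ for all integers $m\ge0$. Let $y,y'$ be non-negative vectors supported on a set $\mathcal B$ of groups. Then, for all $t>0$,*
$$Q_t(y,y')\le\frac{g(\min\{N,\,t\,w(\mathcal B)\})}{t}\,\|y\|_t\|y'\|_t,\qquad\text{where }\ \|y\|_t^2=\sum_Sw_Sy_S^2\,e^{1-t/\sigma_S}.$$

*Proof of Theorem 4(a).* Take $K=4\kappa$. The price never exceeds $n$, so we may assume $n\ge K$. Put $m_0=\lfloor n/K\rfloor\ge n/(2K)$. Since $n/(2m_0)\ge2\kappa$, the definition of $\kappa$ forces $\Lambda(2m_0)\le\kappa$.

Split any $m+1$ groups into at most $1+m/m_0$ parts, each of size at most $m_0$. This divides the adjacency matrix of their Delaunay graph into blocks. Each block is bounded entrywise by a block of the adjacency matrix of a Delaunay graph on at most $2m_0$ groups, so it has operator norm at most $\kappa$. Hence Lemma 3 applies with $g(m)=\kappa(1+m/m_0)$. By (5), $g(N)\le3\kappa$.

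Put $\bar N=\min\{|\mathcal S|,n/\kappa\}$, which is at least $\max\{\kappa,N\}$, and put $\epsilon=(\kappa/\bar N)^2$. We split the terms of the integral in (6) into two kinds.

First take the terms with $t\ge\epsilon\max\{\sigma_S,\sigma_R\}$. Apply Lemma 3 with $y_S=y'_S=b_S\mathbf 1\{t\ge\epsilon\sigma_S\}$. These terms contribute at most
$$3\kappa\sum_Sw_Sb_S^2\int_{\epsilon\sigma_S}^\infty e^{1-t/\sigma_S}\,\frac{dt}t\le3e\kappa\Big(1+\ln\frac1\epsilon\Big)\Phi .$$

For the other terms, note that $u_{SR}(t)\le e^{-tw_S}\mathbf 1\{t<\tau_S\}$, and likewise with $R$ in place of $S$. Hence
$$\int_0^{\epsilon\max\{\sigma_S,\sigma_R\}}u_{SR}(t)\,dt\le\min\big\{\epsilon\max\{\sigma_S,\sigma_R\},\ \min\{\sigma_S,\sigma_R\}\big\}\le\sqrt{\epsilon\sigma_S\sigma_R}.$$
By Cauchy–Schwarz, these terms contribute at most
$$\sqrt\epsilon\Big(\sum_Sw_Sb_S\sqrt{\sigma_S}\Big)^2\le\sqrt\epsilon\,N\Phi\le\kappa\Phi .$$

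So (6) is at most $\kappa\Phi\,(6+3e+6e\ln(\bar N/\kappa))$, which is at most $17\kappa\Phi\,(1+\ln(\bar N/\kappa))$. Now apply Lemma 2. ∎

*Proof of Theorem 4(b).* For $j\in\mathbb Z$, let $\mathcal A_j=\{S:2^{j-1}<\sigma_S\le2^j\}$ and $\mathcal B_j=\bigcup_{j'\ge j}\mathcal A_{j'}$. Put $\Phi_j=\sum_{S\in\mathcal A_j}w_Sb_S^2$ and $N_j=2^jw(\mathcal B_j)$. Then $\sum_j\Phi_j\le\Phi$. Summing a geometric series for each group gives $\sum_jN_j\le4N$.

By the symmetry of $Q_t$ and Lemma 3 with $g(m)=cm^\gamma$,
$$Q_t(b,b)\le2\sum_jQ_t(b\mathbf 1_{\mathcal A_j},b\mathbf 1_{\mathcal B_j})\le2ec\sum_jw(\mathcal B_j)^\gamma\,t^{\gamma-1}e^{-t/2^{j+1}}\sqrt{\Phi_j\Phi}.$$
For $\gamma\in[1/2,1]$ we have $\int_0^\infty x^{\gamma-1}e^{-x}dx\le\sqrt\pi$. Integrating over $t$, and then using Cauchy–Schwarz and $2\gamma\ge1$, we get
$$\int_0^\infty Q_t(b,b)\,dt\le20c\sum_jN_j^\gamma\sqrt{\Phi_j\Phi}\le20c\Big(\sum_jN_j^{2\gamma}\Big)^{1/2}\Phi\le80cN^\gamma\Phi .$$
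By (5), (6), and Lemma 2, the price is at most $K+1+80c\min\{|\mathcal S|,n/K\}^\gamma$. Take $K=1$ for the first bound and $K=(cn^\gamma)^{1/(1+\gamma)}$ for the second. ∎

*Proof of Lemma 3.* Inactive groups do not contribute to $Q_t$, so assume that every group in $\mathcal B$ is active at time $t$. Form $\mathcal T$ by including each $S\in\mathcal B$ independently with probability $p_S=1-e^{-tw_S}$. Since $t<\tau_S$, we have $p_S\le\min\{1,tw_S\}=w_S\min\{t,\sigma_S\}$. Hence
$$\mathbb E|\mathcal T|\le\min\{N,\,t\,w(\mathcal B)\}.$$

Put $q_S=p_S/(1-p_S)=e^{tw_S}-1$. For distinct $S,R\in\mathcal B$ and $i\in S\cap R$, the probability that $S$ and $R$ are exactly the members of $\mathcal T$ containing $i$ is
$$q_Sq_R\prod_{H\in\mathcal B,\ H\ni i}e^{-tw_H}\ \ge\ q_Sq_R\,u_i(t).$$
The inequality holds because the groups in $\mathcal B$ were active throughout $[0,t]$. So $\{S,R\}$ is an edge of $D_{\mathcal T}$ with probability at least $q_Sq_Ru_{SR}(t)$.

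Let $z_S=w_Sy_S/q_S$ and $z'_S=w_Sy'_S/q_S$, and let $z_{\mathcal T},z'_{\mathcal T}$ be their restrictions to $\mathcal T$. Let $A$ be the adjacency matrix of $D_{\mathcal T}$ and let $\lambda=\lambda(D_{\mathcal T})$. Then
$$Q_t(y,y')\le\mathbb E\big[z_{\mathcal T}^\top Az'_{\mathcal T}\big]\le\Big(\mathbb E\big[\lambda\|z_{\mathcal T}\|_2^2\big]\ \mathbb E\big[\lambda\|z'_{\mathcal T}\|_2^2\big]\Big)^{1/2}.$$
When $S\in\mathcal T$, we have $\lambda\le g(|\mathcal T\setminus\{S\}|)$. Independence and Jensen's inequality therefore give
$$\mathbb E\big[\lambda\|z_{\mathcal T}\|_2^2\big]\le g(\mathbb E|\mathcal T|)\sum_Sp_Sz_S^2 ,$$
and the same holds for $z'$. Finally, $q_S\ge tw_S$ implies
$$p_Sz_S^2=\frac{w_S^2y_S^2e^{-tw_S}}{q_S}\le\frac{w_Sy_S^2e^{-tw_S}}t\le\frac{w_Sy_S^2e^{1-t/\sigma_S}}t .$$
The last step is immediate if $\sigma_S=1/w_S$, and it follows from $t<\tau_S$ if $\sigma_S=\tau_S$. ∎

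## C Analysis of the two-stage method

Here it is convenient to regard groups as elements, and each point as the set of groups containing it. Let $W$ be a finite set with positive weights $\omega$, and let $\mathcal E$ be a family of subsets of $W$. Empty sets are ignored throughout. Write $\mathcal E|_Z=\{e\cap Z:e\in\mathcal E\}$.

In this language, an $s$-star is a collection of $s$ sets with a common element, none of which is covered by the others. An $h$-tree consists of elements $S_\alpha$ and sets $e_\beta$, indexed as in Section 3, with $S_\alpha\in e_\beta$ exactly when $\beta$ is a prefix of $\alpha$. The absence of either pattern is inherited by subfamilies and by restrictions $\mathcal E|_Z$.

The *scale* of a set $e$ is $\lfloor\log_2\omega(e)\rfloor$. Define
$$M(\mathcal E)=\sum_{S\in W}\omega_S\cdot\#\{j:\ S\text{ lies in a set of }\mathcal E\text{ of scale }j\}.$$
This quantity is monotone and subadditive in $\mathcal E$.

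Suppose that $\mathcal E$ has no $s$-star. Then any sets with a common element have the same union as fewer than $s$ of them. In particular,
$$\text{the sets of scale }j\text{ containing a given element have a union of weight less than }s2^{j+1}. \tag{7}$$

**Lemma 4.** *If $\mathcal E$ has no $s$-star and no $h$-tree, then $M(\mathcal E)\le(16s^5)^h\,\omega(W)$.*

*Proof of Theorem 5.* Given $\mu$, take $W=\mathcal S'$ and $\omega_S=\mu_Sb_S$. Let $\mathcal E$ consist of the sets $e_i=\{S\in\mathcal S':i\in S\}$. Points in no group can be ignored.

Define the *level* of a group as $\ell(S)=\lfloor\log_2b_S\rfloor$. The level of a point is the least level of a group containing it. For each group $H$ and level $\ell$, fix a minimal family $\mathcal R(H,\ell)$ of level-$\ell$ groups covering the level-$\ell$ points of $H$. Each member contains a point of $H$ that lies in no other member. Since there is no $s$-star, $|\mathcal R(H,\ell)|<s$.

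To delegate a point $i$ of level $\ell$, draw $H\in e_i$ with probability $\omega_H/\omega(e_i)$. Then choose a fixed member of $\mathcal R(H,\ell)$ that contains $i$.

Let $\delta(S,H)=\min_{i\in S\cap H}\omega(e_i)$, taken to be infinite if there is no such $i$. Points of $S$ are delegated only to groups of level at most $\ell(S)$, and each of them draws $H$ with probability at most $\omega_H/\delta(S,H)$. Hence
$$L_S(a)\le\sum_H\frac{\omega_H}{\delta(S,H)}\sum_{\ell\le\ell(S)}\ \sum_{R\in\mathcal R(H,\ell)}b_R\ \le\ 4s\,b_S\sum_H\frac{\omega_H}{\delta(S,H)}.$$
By (7), the groups $H$ with $2^j\le\delta(S,H)<2^{j+1}$ contribute at most $2s$ to the last sum. Such groups exist only if $S$ lies in a set of scale $j$. Thus $\sum_S\mu_SL_S(a)\le8s^2M(\mathcal E)$. Lemmas 4 and 2 finish the proof. ∎

*Proof of Lemma 4.* We begin with two observations about families with no $s$-star. Call a family *thin* if each element lies in fewer than $s$ of its sets of each scale.

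First, at each scale choose a minimal subfamily with the same union. No chosen set is covered by the other chosen sets of its scale, so no $s$ of them have a common element. We obtain a thin subfamily $\mathcal F\subseteq\mathcal E$ with
$$M(\mathcal E)\le\sum_{e\in\mathcal F}\omega(e). \tag{8}$$

Second, let $\mathcal F$ be thin, and suppose $\omega(e\cap Z)\ge\omega(e)/s$ for all $e\in\mathcal F$. The scale of $e\cap Z$ leaves at most $1+\lceil\log_2s\rceil\le s$ possibilities for the scale of $e$. So an element of $Z$ lies in at most $s^2$ sets of $\mathcal F$ whose traces on $Z$ have a given scale. Therefore
$$\sum_{e\in\mathcal F}\omega(e\cap Z)\le s^2M(\mathcal F|_Z). \tag{9}$$
Together, (8) and (9) show that if every set in $\mathcal E'\subseteq\mathcal E$ has at least half its weight in $Z$, then
$$M(\mathcal E')\le2s^2M(\mathcal E'|_Z). \tag{10}$$

We now use induction on $h$. A family with no $0$-tree has no non-empty sets, so the case $h=0$ is trivial. Assume the lemma for $h$, and put $f=(16s^5)^h$. Let $\mathcal E$ have no $s$-star and no $(h+1)$-tree.

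*Step 1: if $W\in\mathcal E$, then $M(\mathcal E)\le8s^2f\,\omega(W)$.*

We prove this by induction on $|W|$. Put $\theta=1/(2^{h+3}s^2)$, and call a set *small* if its weight is at most $\theta\omega(W)$. The sets that are not small occupy at most $h+5+2\log_2s$ scales. This number is at most $2s^2f-1$, so they contribute at most $(2s^2f-1)\omega(W)$ to $M(\mathcal E)$.

If the small sets contain no $h$-tree, they contribute at most $f\omega(W)$, and we are done. Otherwise fix such a tree. Let $Y$ be the set of its $2^h$ elements, and let $Z$ be the union of its sets. Then
$$\omega(Z)\le2^{h+1}\theta\,\omega(W)=\frac{\omega(W)}{4s^2}.$$
Divide the small sets into three families.

- $\mathcal E_1$ consists of those meeting $Y$. Summing (7) over the elements of $Y$ and over the scales of small sets gives $M(\mathcal E_1)\le2^h\cdot4s\theta\,\omega(W)\le\omega(W)$.

- $\mathcal E_2$ consists of the others that have at least half their weight in $Z$. The family $\mathcal E|_Z$ contains its ground set $Z$, and $|Z|<|W|$. By (10) and the induction on $|W|$, we get $M(\mathcal E_2)\le2s^2\cdot8s^2f\,\omega(Z)\le4s^2f\,\omega(W)$.

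- $\mathcal E_3$ consists of the rest. Suppose $\mathcal E_3|_{W\setminus Z}$ had an $h$-tree. Its elements lie outside $Z$, and hence in no set of the first tree. Its sets come from $\mathcal E_3$, and hence contain no element of the first tree. The two trees together with the set $W$ would form an $(h+1)$-tree, which is impossible. By (10) and the induction on $h$, we get $M(\mathcal E_3)\le2s^2f\,\omega(W)$.

The four contributions sum to at most $8s^2f\,\omega(W)$.

*Step 2: the general case.*

Take a thin $\mathcal F$ as in (8). Let $d_S$ be the number of its sets containing $S$, and put $I=\sum_{e\in\mathcal F}\omega(e)=\sum_S\omega_Sd_S$. For $e,e'\in\mathcal F$, possibly equal, write $e'\to e$ if $\omega(e'\cap e)\ge\omega(e')/s$.

Among any $s$ sets containing $S$, one is covered by the others, so two distinct ones are related by $\to$. By Turán's theorem, a graph on $d$ vertices with no independent set of size $s$ has at least $d^2/(2s)-d/2$ edges. Counting also the pairs $e\to e$, we find at least $d_S^2/(2s)$ ordered pairs $e'\to e$ with $S\in e'\cap e$. By Cauchy–Schwarz,
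$$\sum_{e'\to e}\omega(e'\cap e)\ge\frac1{2s}\sum_S\omega_Sd_S^2\ge\frac{I^2}{2s\,\omega(W)}.$$

On the other hand, fix $e$. The family $\mathcal E|_e$ contains its ground set, so (9) with $Z=e$ and Step 1 give
$$\sum_{e':\,e'\to e}\omega(e'\cap e)\le s^2M(\mathcal E|_e)\le8s^4f\,\omega(e).$$
Summing over $e$ yields $I^2/(2s\,\omega(W))\le8s^4fI$. Hence $M(\mathcal E)\le I\le16s^5f\,\omega(W)$. ∎

## D Intermediate exponents

Fix $\gamma\in(1/2,1)$. We construct a rich family with $\Lambda(k)=\Theta(k^\gamma)$. By Theorem 1, this realizes the exponent $\gamma/(1+\gamma)$, which takes every value in $(1/3,1/2)$.

Let $G_m$ be the random graph on $m$ vertices with independent edges of probability $p=m^{\gamma-1}$, and let $A$ be its adjacency matrix. Put $c=6/(1-\gamma)$. With probability tending to one, the following three properties hold.

1. Every degree is at least $m^\gamma/2$. This follows from the Chernoff bound.

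2. We have $\|A-\mathbb EA\|\le C\sqrt{pm}$ for an absolute constant $C$. This holds with probability at least $1-1/m$ whenever $pm\ge\log m$ (Lei and Rinaldo, 2015, Theorem 5.2).

3. Every set of $j\le\sqrt m$ vertices spans at most $cj^{2\gamma}$ edges.

For the third property, the bound $\Pr[X\ge t]\le(e\,\mathbb EX/t)^t$ for binomial $X$ and a union bound show that it fails at size $j$ with probability at most
$$m^j\Big(\tfrac12\,(j^2/m)^{1-\gamma}\Big)^{cj^{2\gamma}}.$$
For $j\le m^{1/4}$ this is at most $m^{-2j}$. For $m^{1/4}<j\le\sqrt m$ it is at most $(m2^{-j^{2\gamma-1}})^j$, which is again at most $m^{-2j}$ when $m$ is large. The sum over $j$ tends to zero.

These properties imply that every induced subgraph on $j$ vertices has largest eigenvalue $O(j^\gamma)$, uniformly in $m$. For $j\le\sqrt m$, the third property gives the bound $\sqrt{2c}\,j^\gamma$. For $j>\sqrt m$, the second gives $pj+C\sqrt{pm}\le(1+C)j^\gamma$. The first gives $\lambda(G_m)\ge m^\gamma/2$.

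Choose such a graph for every large $m$, and let $G_\infty$ be their disjoint union. Take $\mathcal X=E(G_\infty)\times\mathbb N$. For each vertex, form the group of all points whose edge is incident to that vertex. This family is rich, and its Delaunay graphs are the finite induced subgraphs of $G_\infty$. Hence $\Lambda(k)=\Theta(k^\gamma)$.
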